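# The optimal constant in Kurtz's diffusion approximation, in every dimension and norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X^N$ be a density dependent Markov chain in $\mathbb R^d$ with finitely many jumps $\zeta_i/N$, whose rates are positive and $C^1$ near the fluid limit on $[0,T]$. Let $Z^N$ be its diffusion approximation. For any norm, we prove that the best couplings satisfy $\sup_{t\le T}\|X^N(t)-Z^N(t)\|\sim c\ln N/N$ in probability. The constant $c$ is explicit: it is half the largest gap between the moduli of continuity of a one-dimensional projection of $X^N$ and of $Z^N$. In particular $c\le\frac14\max_i\|\zeta_i\|$, whatever the dimension, the horizon and the rates. The proof rests on a stability theorem for multidimensional random walks.

## 1 Introduction

Let $\zeta_1,\dots,\zeta_m\in\mathbb R^d$, let $\beta_1,\dots,\beta_m$ be non-negative functions on $\mathbb R^d$, and let $T>0$. The density dependent Markov chain $X^N$ jumps from $x$ to $x+\zeta_i/N$ at rate $N\beta_i(x)$. Its fluid limit $x$ and its diffusion approximation $Z^N$ solve
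$$\dot x=\sum_i\zeta_i\beta_i(x),\qquad dZ^N=\sum_i\zeta_i\Big(\beta_i(Z^N)\,dt+N^{-1/2}\sqrt{\beta_i(Z^N)}\,dB_i\Big),$$
where the $B_i$ are independent Brownian motions. All three start from the same point $x_0$.

Kurtz [14] proved that $X^N$ and $Z^N$ can be coupled on $[0,T]$ with an error of order $\ln N/N$. He applies the Komlós–Major–Tusnády (KMT) theorem [13] to each Poisson clock, and propagates the errors with Gronwall's lemma and the Brownian modulus of continuity. Chevallier [8] made this modulus uniform in time and isolated the stability inequality behind the argument. Bounded domains and long horizons are treated in [5, 17]. The constant produced by Kurtz's argument grows with $T$, with $m$ and with the Lipschitz constants of the rates. For the KMT theorem itself, the published results known to us bound the constant without identifying it: see [6, 19, 20] in dimension one and [10, 21] in higher dimension.

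In the opposite direction, Bártfai [4] and Erdős and Rényi [11] showed that increments over windows of logarithmic length distinguish a random walk from a Brownian motion. To quantify this, define for $\gamma\in(0,\infty)^m$, $\theta\in\mathbb R^m$ and $h>0$,
$$w_\gamma(\theta,h):=\inf_{\lambda>0}\frac{1+h\sum_i\gamma_i(e^{\lambda\theta_i}-1-\lambda\theta_i)}{\lambda},\qquad w^0_\gamma(\theta,h):=\Big(2h\sum_i\gamma_i\theta_i^2\Big)^{1/2},$$
$$\Delta(\gamma,\theta):=\sup_{h>0}|w_\gamma(\theta,h)-w^0_\gamma(\theta,h)|.$$
Take $\gamma=\beta(x(t))$ and $\theta=\zeta^*\ell:=(\langle\ell,\zeta_i\rangle)_i$. In units of $\ln N/N$, the numbers $w$ and $w^0$ are then the largest increments of $\langle\ell,X^N-x\rangle$ and $\langle\ell,Z^N-x\rangle$ over windows of length $h\ln N/N$ near $t$.

We show that this gap between two moduli of continuity is the only obstruction to a coupling.

**Theorem 1.** *Assume that $x$ exists on $[0,T]$ and that the $\beta_i$ are positive and $C^1$ on a neighbourhood of $x([0,T])$. Let $\|\cdot\|$ be a seminorm on $\mathbb R^d$, let $B^*:=\{\ell:\langle\ell,\cdot\rangle\le\|\cdot\|\}$, and set*
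$$c:=\frac12\max_{t\le T}\ \max_{\ell\in B^*}\ \Delta\big(\beta(x(t)),\zeta^*\ell\big),\qquad \mathrm{Err}_N:=\frac N{\ln N}\sup_{t\le T}\|X^N(t)-Z^N(t)\|.$$

1. *For every sequence of couplings and every $\varepsilon>0$, $\mathbb P(\mathrm{Err}_N\ge c-\varepsilon)\to1$.*
2. *There are couplings for which $\mathrm{Err}_N\to c$ in probability.*

We write "w.h.p." for "with probability tending to one". Both processes stay close to $x$ w.h.p., so their definition elsewhere is irrelevant. We therefore assume that the $\beta_i$ are bounded above and away from zero, with bounded and uniformly continuous gradients.

The first assertion is the Bártfai–Erdős–Rényi argument. The second is harder, because the third cumulants create an error of order $1/N$ at each of about $\ln N$ time scales. These errors point in all directions, and at exceptional times they add up to the order $\ln N/N$. We move one law to the other along a flow, and choose the velocity at each scale according to the error accumulated at larger scales. Most of the new error is then tangent to the sphere of the norm, and the rest is governed by a one-dimensional inequality.

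Transport by a flow goes back to Moser [16], and it gave sharp constants for the matching problem in [2]. Integration by parts was used for KMT couplings by Chatterjee [7].

Section 2 studies the constant $c$. Section 3 states a stability theorem for random walks, and Section 4 deduces Theorem 1 from it. The stability theorem is proved in Section 5.

## 2 About the constant

Let $I(x):=x\ln x-x+1$, with $I=+\infty$ on $(-\infty,0)$, and let $I_\gamma(y):=\sum_i\gamma_iI(1+y_i/\gamma_i)$. This is the rate function of a vector of independent centred Poisson variables. Lagrange duality gives, for $a>0$,
$$\max\{\langle\theta,y\rangle:I_\gamma(y)\le a\}=a\,w_\gamma(\theta,1/a).\tag{1}$$
The same identity links $\sum_iy_i^2/(2\gamma_i)$ to $w^0$.

**Proposition 1.** *The function $\Delta$ is continuous, and $\Delta(a\gamma,b\theta)=b\Delta(\gamma,\theta)$ for $a,b>0$. If $\theta\neq0$, then $0<\Delta(\gamma,\theta)\le\frac12\max_i|\theta_i|$. The upper bound is attained if the non-zero $\theta_i$ are equal and negative.*

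*Proof.* The scaling follows from the definitions, so assume $\max_i|\theta_i|=1$ and put $\sigma^2=\sum\gamma_i\theta_i^2$. By (1), $w-w^0$ is continuous in $(\gamma,\theta,h)$. It tends to $0$ as $h\to0$, and to $\sum\gamma_i\theta_i^3/(3\sigma^2)$ as $h\to\infty$, locally uniformly in $(\gamma,\theta)$. Hence $\Delta$ is continuous. As $h\to0$, the ratio $w/w^0$ tends to infinity if some $\theta_i>0$, and to zero otherwise. So $\Delta>0$.

Since $(e^x-1-x)/x^2$ is increasing, the sum in the definition of $w$ lies between $\sigma^2(e^{-\lambda}-1+\lambda)$ and $\sigma^2(e^\lambda-1-\lambda)$. Moreover,
$$e^{-\lambda}-1+\lambda\ge\frac{\lambda^2}{2+\lambda},\qquad e^\lambda-1-\lambda\le\frac{\lambda^2}{2(1-\lambda/3)}\quad(\lambda<3).$$
Optimising in $\lambda$ gives $w^0-\frac12\le w\le w^0+\frac13$. If all $\theta_i\in\{0,-1\}$, take $h\sigma^2=\frac12$. Then $w^0=1$, and letting $\lambda\to\infty$ shows that $w\le\frac12$. ∎

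**Corollary 1.** *Under the assumptions of Theorem 1, $c\le\frac14\max_i\|\zeta_i\|$. Furthermore, $c$ is the maximum over $\ell\in B^*$ of the optimal constants for the scalar processes $\langle\ell,X^N\rangle$.*

The second assertion follows by applying Theorem 1 to the seminorms $|\langle\ell,\cdot\rangle|$. Thus, to first order, coupling the whole vector costs no more than coupling its worst projection.

For the SIR epidemic with the maximum norm, the jumps are $(-1,1)$ and $(0,-1)$. Taking $\ell=(1,0)$ shows that $c=\frac14$. If the jumps are the basis vectors of $\mathbb R^d$, then $c=\frac14$ for every $\ell^p$ norm, including $p=1$, in every dimension.

**Remark 1.** Our couplings need not be adapted to a common filtration. We obtain no rate for the convergence $\mathrm{Err}_N\to c$, and we do not claim that it is uniform in $d$ or $T$.

## 3 Stability of random walks

### 3.1 Setting

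Fix a norm $\|\cdot\|$ on $\mathbb R^m$ whose dual norm $\|\cdot\|_*$ is smooth outside the origin. The Euclidean norm is $|\cdot|$.

**Definition 1.** An *energy* is a smooth function $E:\mathbb R^m\to\mathbb R_+$ such that $E(0)=0$, $\nabla^2E$ is uniformly positive definite, and the derivatives of each order at least two are bounded. Put $\Sigma:=\nabla^2E(0)^{-1}$. If $Y$ has density proportional to $e^{-LE}$, we denote by $\mu_L[E]$ the law of $\Sigma^{1/2}(L\operatorname{Cov}Y)^{-1/2}(Y-\mathbb EY)$. It is centred with covariance $\Sigma/L$.

Below, $L\to\infty$, and $n$ is a power of two with $\ln n\sim L$. The *sites* are the elements $t\in\mathbb Z/n\mathbb Z$. They carry parameters $\gamma_t$ in a fixed compact box, with $|\gamma_{t+1}-\gamma_t|=O(1/n)$.

**Assumption 1.** The energies $E_{s,\gamma}$, $0\le s\le1$, are jointly smooth in $(s,\gamma,y)$ and do not depend on $(s,\gamma)$ for large $|y|$. The matrix $\Sigma$ does not depend on $s$. For a constant $D$ and every $\gamma=\gamma_t$,
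$$|\partial_sE_{s,\gamma}|\le D\,E_{s,\gamma}\,\|\nabla E_{s,\gamma}\|_*\quad\text{on }\{E_{s,\gamma}\le4\}.\tag{2}$$

### 3.2 The result

**Theorem 2.** *Under Assumption 1, for every $\varepsilon>0$ there are couplings of $Y^0\sim\bigotimes_t\mu_L[E_{0,\gamma_t}]$ and $Y^1\sim\bigotimes_t\mu_L[E_{1,\gamma_t}]$ such that, w.h.p.,*
$$\max_{1\le u\le n}\Big\|\sum_{t=1}^u(Y^1_t-Y^0_t)\Big\|\le\frac D2+\varepsilon.\tag{3}$$

A suitable path of energies is obtained by interpolating level sets.

**Corollary 2.** *Let $E_{1,\gamma}$ be a smooth family of energies with uniform constants, and let $E_{0,\gamma}(y)=\frac12\langle y,\Sigma^{-1}y\rangle$ be its quadratic part. Put $H_j(a,\theta):=\max\{\langle\theta,y\rangle:E_{j,\gamma}(y)\le a\}$. If $|H_1-H_0|\le Da\|\theta\|_*$ for all $a\le5$, all $\theta$ and all $\gamma=\gamma_t$, then the conclusion of Theorem 2 holds.*

*Proof.* Let $H_s=(1-s)H_0+sH_1$ and $G_s(\theta)=\max_{a\ge0}(H_s(a,\theta)-a)$. For $s=0,1$, this is the Legendre transform of $E_s$.

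For $a>0$ and $\theta\ne0$, $H_s$ is smooth, $\partial_a^2H_s<0$, and $\nabla_\theta^2H_s$ is non-negative with kernel $\mathbb R\theta$. Hence $G_s$ is smooth outside the origin and, at the maximiser $a$,
$$\nabla^2G_s=\nabla_\theta^2H_s+|\partial_a^2H_s|^{-1}(\nabla_\theta\partial_aH_s)^{\otimes2}.$$
This matrix is positive definite, because $\langle\theta,\nabla_\theta\partial_aH_s\rangle=\partial_aH_s=1$. By homogeneity, $a=\langle\theta,\nabla G_s\rangle-G_s$. If $a\le5$, then
$$|\partial_sG_s(\theta)|=|H_1-H_0|(a,\theta)\le Da\|\theta\|_*.\tag{4}$$

We now smooth $G_s$ at the origin. For $|\omega|=1$, the function $r^{-1}H_j(r^2/2,\omega)$ is smooth up to $r=0$, where it equals $\langle\omega,\Sigma\omega\rangle^{1/2}$. By the implicit function theorem, $r^{-2}G_s(r\omega)$ is smooth up to $r=0$, and its Taylor terms of orders $0$ and $1$ in $r$ are affine in $s$. Thus $G_s-(1-s)G_0-sG_1$ is $r^4$ times a smooth function of $(s,\gamma,r,\omega)$.

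Multiply this difference by a smooth function of $r/r_0$ which vanishes near $0$ and equals $1$ for $r\ge r_0$. This changes the Hessian by $O(r^2)$, and changes $\partial_sG_s$ and $\langle\theta,\nabla G_s\rangle-G_s$ by $O(r^4)$. Since $a\|\theta\|_*\asymp r^3$, for small $r_0$ the Hessian stays positive definite and (4) holds with $D+\varepsilon$.

The Legendre transform $E_s$ of the modified $G_s$ then satisfies (2) with $D+\varepsilon$. Modify $E_s$ outside a ball containing $\{E_s\le5\}$, by cutting it off and adding a large convex radial function, so that Assumption 1 holds. At $s=0,1$, this last change affects each step with probability $O(e^{-4L})$, and the normalising affine maps by $O(Le^{-4L})$. It has no effect on (3). ∎

## 4 Application to density dependent Markov chains

We use three classical results. Here $F^r$ is the closed $r$-neighbourhood of $F$, and $\mathsf N$ is the standard normal distribution function.

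- **Strassen [18].** If $\mu(F)\le\nu(F^r)+\alpha$ for all closed $F$, there is a coupling of $\mu$ and $\nu$ whose distance exceeds $r$ with probability at most $\alpha$.
- **Efron [9].** For independent real variables with log-concave densities, the law of the vector given its sum is stochastically increasing in the sum. Two such conditional laws therefore have a coordinatewise ordered coupling.
- **Bakry–Ledoux [3].** If $\mu$ has density $e^{-V}$ with $V-|x|^2/(2\sigma^2)$ convex, possibly infinite, then $\mu(F^r)\ge\mathsf N(\mathsf N^{-1}(\mu(F))+r/\sigma)$. In particular, Lipschitz functions have Gaussian concentration.

The last hypothesis is preserved by restriction to convex sets. It is also preserved by convolution, under which the parameters $\sigma^2$ add.

### 4.1 Smoothing a Poisson process

Fix $0<\gamma_-<\gamma_+$. Choose $A\ge4$ so large that
$$\gamma_-\big(I(x)-I(x')-I'(x')(x-x')\big)\ge6\quad\text{for all }x'\in[\tfrac12,2]\tag{5}$$
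holds at $x=A$. For $\tau<1/8$, choose a smooth function $\tilde I$ on $\mathbb R$ with the following properties:

- $\tilde I=I$ on $[\tau,A]$, and $\tilde I\ge I$ on $[\tau/4,\tau]$;
- $\tilde I''\ge1/(2A)$, and $\tilde I''$ is constant near $\pm\infty$;
- $\tilde I$ satisfies (5) at $x=\tau/4$.

The last property is obtained by making $\tilde I''$ large on $[\tau/4,\tau/2]$.

Let $\lambda_1,\dots,\lambda_n\in[\gamma_-L,\gamma_+L]$, and let the $P_t$ be independent Poisson variables with these means. Let the $\xi_t$ be independent, each obtained from the density proportional to $e^{-\lambda_t\tilde I(x/\lambda_t)}$ by the increasing affine map that makes its mean and variance equal to $\lambda_t$.

**Proposition 2.** *Let $\varepsilon>0$. If $\tau$ is small enough, there are couplings such that $\max_{u\le n}|\sum_{t\le u}(P_t-\xi_t)|\le\varepsilon L$ w.h.p.*

*Proof.* As in [13], we split blocks recursively. Let $b$ be a power of two with $1/\ln b<\varepsilon/2$. Split $\{1,\dots,n\}$ into $b$ equal blocks, and repeat until the blocks have between $n_0$ and $bn_0$ sites. The constant $n_0$ will not depend on $\tau$. For a block, $\lambda$ denotes the sum of its $\lambda_t$.

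*Step 1: local estimate.* By Laplace's method, the cumulant generating function before normalisation is $\lambda_t(e^h-1)+h/2+O(1/L)$ for $|h|\le1$, with all derivatives. That of $\xi_t$ is therefore $\lambda_t(e^h-1)$ plus a remainder which vanishes at $0$ with its first two derivatives, and whose derivatives are $O(1/L)$.

Let $x-\lambda=O(\sqrt{\lambda L})$ with $x/\lambda\in[\frac12,2]$. Tilt the sum of the $\xi_t$ over the block so that its mean is $x$; the tilt is $h=O(\sqrt{L/\lambda})$. The remainders change the Legendre transform by $O(\lambda L^{-2}|h|^3)$, and the tilted variance is $x(1+O(L^{-2}|h|))$.

After centring and division by $\sqrt L$, the tilted summands have uniformly bounded densities and moments. In the Fourier inversion formula at the mean, the cubic term is odd and integrates to zero. The relative error of the Gaussian approximation is thus of the order of the inverse number of summands. So the density of the block sum at $x$ is
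$$(2\pi x)^{-1/2}\exp\big(-\lambda I(x/\lambda)+O(\epsilon_\lambda)\big),\qquad\epsilon_\lambda:=L/\lambda+(L\lambda)^{-1/2}.\tag{6}$$
By Stirling's formula, (6) also gives the Poisson probability of an integer $x$.

*Step 2: splitting a block.* Condition both block sums to equal an integer $\nu$ with $|\nu-\lambda|\le3\sqrt{\lambda L}$. Let $\mathsf P$ and $\mathsf Q$ be the Poisson and the smooth conditional laws of the $b-1$ intermediate partial sums. Let $\mathcal D$ be the convex set where all sub-block sums are within $A'\sqrt{\lambda L}$ of their unconditional means. For $n_0$ large in terms of $A'$, $b$ and $\gamma_\pm$, formula (6) applies near $\mathcal D$.

The logarithm of the main term of (6) has gradient $O(\sqrt{L/\lambda})$ and Hessian $O(1/\lambda)$. Averaging over a centred cube cancels the linear term, so
$$\mathsf P(z)=\mathsf Q\big(z+[-\tfrac12,\tfrac12]^{b-1}\big)\,e^{O(\epsilon_\lambda)}\tag{7}$$
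for the integer points $z$ near $\mathcal D$. For $A'$ large in terms of $A$, both laws put mass at most $e^{-2L}$ on the cubes not contained in $\mathcal D$. For $\mathsf P$ this is Hoeffding's inequality; for $\mathsf Q$ it follows from (7) and concentration.

Reweight $\mathsf Q$ on each cube so that the cube has mass $\mathsf P(z)$, and condition both this law and $\mathsf Q$ on $\mathcal D$. The two densities have ratio $e^{O(\epsilon_\lambda)}$, so the log-odds of any set differ by $O(\epsilon_\lambda)$. By the Bakry–Ledoux inequality, enlarging a set by $r$ increases its log-odds under the conditioned $\mathsf Q$ by at least a constant times $r/\sqrt\lambda$. Strassen's theorem and rounding then couple $\mathsf P$ and $\mathsf Q$ within
$$\tfrac12+O(\sqrt\lambda\,\epsilon_\lambda)=\tfrac12+O(L/\sqrt\lambda+L^{-1/2})\tag{8}$$
in each coordinate, except with probability $O(e^{-2L})$. The same argument, in dimension one and without conditioning, couples the two total sums.

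*Step 3: the smallest blocks.* Condition again on a common sum $\nu$, and let $\bar x=\nu/\lambda\in[\frac12,2]$. Consider the vectors $(P_t/\lambda_t)$ and $(\xi_t/\lambda_t)$, which have bounded dimension. On the hyperplane fixed by the sum, their conditional laws satisfy uniform large deviation bounds at speed $L$. The rate for the first is $R(x)=\sum_t(\lambda_t/L)(I(x_t)-I(\bar x))$, and the rate for the second is the same with $\tilde I$. By (5), each vector leaves the box $[0,A]$ in some coordinate with probability at most $e^{-2L}$.

Fix $r>0$, and let $F,F'$ be closed subsets of this box at distance at least $r$. We claim that their masses, one under each law, add up to at most $1$ when $\tau$ is small and $L$ is large. One of the sets is at distance at least $r/2$ from the constant vector $\bar x$. Let $x$ minimise the corresponding rate on it, with value $R_0$. This value is bounded away from zero, and the set has mass at most $e^{-L(R_0-o(1))}$.

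For small $\tau$, the point $x'=\bar x+(1-4\tau)(x-\bar x)$ is within $r/2$ of $x$. The two rates agree near $x'$, and by convexity they are at most $(1-4\tau)R_0$ at $x'$. A small ball around $x'$ thus has larger mass under the other law, and it misses the other set. This proves the claim. Strassen's theorem gives a coupling within $r$, except with probability $2e^{-2L}$. Choose $r$ so that the partial sums then differ by at most $\varepsilon L/4$.

*Step 4: recursion.* W.h.p., all Poisson block sums satisfy $|\nu-\lambda|\le3\sqrt{\lambda L}$. Given the two sums of a block, apply Step 2 or Step 3 with the Poisson sum. Then use Efron's ordered coupling to pass to the actual sum of the $\xi_t$. Both conditional marginals are correct. Because the second coupling is ordered, the error inside the block exceeds the larger of the two endpoint errors by at most the error of the first coupling. Summing (8) over the levels, the total error is at most $L/\ln b+O(\sqrt L)+\varepsilon L/4$. The failure probabilities add up to $o(1)$. ∎

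### 4.2 Deterministic rates

From now on $L=\ln N$ and $\bar\beta_i(t)=\beta_i(x(t))$. Let the $R_i$ be independent Poisson processes with intensities $N\bar\beta_i(t)$. Put
$$M^N:=N^{-1/2}(R-\mathbb ER),\qquad M_i:=\int_0^\cdot\bar\beta_i^{1/2}dB_i,\qquad\zeta y:=\sum_i\zeta_iy_i.$$

**Proposition 3.** *For every $\varepsilon>0$, there are couplings such that, w.h.p., $\sup_{[0,T]}\|\zeta(M^N-M)\|\le(c+\varepsilon)L/\sqrt N$ and $\sup_{[0,T]}|M^N-M|=O(L/\sqrt N)$.*

*Proof.* Choose a smooth symmetric convex body containing $\zeta^*B^*$ and close to it, and take it as the dual unit ball of a norm on $\mathbb R^m$. This norm dominates $\|\zeta y\|$. By Proposition 1, we can ensure that $\Delta(\bar\beta(t),\theta)\le(2c+\varepsilon)\|\theta\|_*$ for all $t$ and $\theta$.

Cut $[0,T]$ into $n/2$ equal intervals, and let $L\gamma_{t,i}$ be the mean increment of $R_i$ on the $t$-th one. Choose the power of two $n$ so that all $\gamma_{t,i}$ lie in a fixed interval $[\gamma_-,\gamma_+]$. If $\gamma_+$ is small, exponential maximal inequalities show that w.h.p. $\sqrt NM^N$ and $\sqrt NM$ oscillate by at most $\varepsilon L$ on every interval. It is then enough to couple the increments. Extend $(\gamma_t)$ to $\mathbb Z/n\mathbb Z$ by reflection.

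Let $E_{1,\gamma}(y)=\sum_i\gamma_i\tilde I(1+y_i/\gamma_i)$. Apply Proposition 2 independently to each coordinate. It couples the increments of $(R-\mathbb ER)/L$ with $\bigotimes_t\mu_L[E_{1,\gamma_t}]$, with an error at most $\varepsilon$ on the partial sums.

For $a\le5$ we have
$$(1-\tau)\{I_\gamma\le a\}\subset\{E_{1,\gamma}\le a\}\subset\{I_\gamma\le a\},$$
and the last two sets coincide when $a\le\gamma_-I(\frac12)$. By (1) and Proposition 1, the hypothesis of Corollary 2 holds with $D=2c+2\varepsilon$ once $\tau$ is small and $L$ is large. Finally, $\mu_L[E_{0,\gamma_t}]$ is the law of the $t$-th increment of $\sqrt NM/L$. Gluing the couplings and renaming $\varepsilon$ ends the proof. ∎

### 4.3 State dependent rates

*Proof of Theorem 1.* We restore the dependence on the state by a change of measure, which does not amplify the error.

Set $X=x+N^{-1/2}\zeta M^N$ and $\hat Z=x+N^{-1/2}\zeta M$. Let $a_i(t)=\sqrt N(\beta_i(X(t-))/\bar\beta_i(t)-1)$, and define $\hat a_i$ in the same way from $\hat Z$. Consider the Girsanov densities
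$$\ln\Lambda_N=\sum_i\Big(\int_0^T\ln\Big(1+\frac{a_i}{\sqrt N}\Big)dR_i-\sqrt N\int_0^Ta_i\bar\beta_i\,dt\Big),\qquad\ln\hat\Lambda_N=\sum_i\Big(\int_0^T\hat a_i\,dM_i-\frac12\int_0^T\hat a_i^2\bar\beta_i\,dt\Big).$$
Under $\Lambda_N\mathbb P$, the process $X$ has the law of $X^N$. Under $\hat\Lambda_N\mathbb P$, the process $\hat Z$ solves the equation of $Z^N$ with $\sqrt{\beta_i(Z^N)}$ replaced by $\bar\beta_i^{1/2}$. Drive these two equations by the same Brownian motions. Doob's and Gronwall's inequalities give $\mathbb E\sup|Z^N-x|^2=O(1/N)$, and then $\mathbb E\sup|Z^N-\hat Z|^2=O(1/N^2)$. We may thus replace $Z^N$ by $\hat Z$.

Let $\Lambda_\infty$ be defined like $\hat\Lambda_N$, with $\langle\nabla\ln\beta_i(x(t)),\zeta M(t)\rangle$ in place of $\hat a_i$. This drift is linear in $M$, so $\mathbb E\Lambda_\infty=1$. Under the coupling of Proposition 3, both $a_i$ and $\hat a_i$ differ from this continuous process by $o(1)$, uniformly on $[0,T]$ in probability. Expanding the logarithm gives
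$$\ln\Lambda_N=\sum_i\Big(\int_0^T a_i\,dM^N_i-\frac12\int_0^T a_i^2\bar\beta_i\,dt\Big)+o_{\mathbb P}(1).$$
By Lenglart's inequality, applied to each martingale in its own filtration, the stochastic integrals are approximated by Riemann sums on a fixed fine grid, uniformly for large $N$. Hence $\Lambda_N-\Lambda_\infty$ and $\hat\Lambda_N-\Lambda_\infty$ tend to $0$ in probability. All the means equal $1$ and the law of $\Lambda_\infty$ is fixed, so the convergence holds in $L^1$. In particular, events of vanishing probability keep this property under both changes of measure.

*Upper bound.* The measure $\min(\Lambda_N,\hat\Lambda_N)\mathbb P$ has mass $1-o(1)$, and its marginals are dominated by the two required laws. Complete it to a coupling. Since $X-\hat Z=N^{-1/2}\zeta(M^N-M)$, we get $\mathrm{Err}_N\le c+2\varepsilon$ w.h.p. A diagonal argument in $\varepsilon$, together with the first assertion, gives the second.

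*Lower bound.* Fix $t_0<T$, $\ell\in B^*$ and $h>0$, and put $\gamma=\bar\beta(t_0)$ and $\theta=\zeta^*\ell$. The interval $[t_0,t_0+1/L]$ contains $e^{L-o(L)}$ disjoint windows of length $hL/N$. For a path $f$, let $S(f)$ be the largest increment of $(N/L)\langle\ell,f-x\rangle$ over these windows.

Under $\mathbb P$, the increments of $(R-\mathbb ER)/L$ over the windows are independent and satisfy large deviation bounds at speed $L$ with rate $I_{h\gamma}$. By (1), $S(X)\to w_\gamma(\theta,h)$ in probability. Likewise $S(\hat Z)\to w^0_\gamma(\theta,h)$. These limits persist for $X^N$ and $Z^N$. In any coupling,$$|S(X^N)-S(Z^N)|\le2\,\mathrm{Err}_N.$$
Optimising over $t_0$, $\ell$ and $h$ proves the first assertion. ∎

## 5 Proof of Theorem 2

The notation of Section 4 is discarded. After $\varepsilon<1/4$, we choose in this order a large integer $k$, a small $\eta$, a large integer $M$ and a small $\tau$. Constants $C$ depend on none of them unless a subscript says so, while $C'$ may depend on all of them. The terms $o(1)$ refer to $L\to\infty$. All estimates are uniform in $s$, and all choices are Borel in $s$.

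### 5.1 A divergence equation

Fix $s$. Let $e^{-LU_t}$ be the density of $\mu_L[E_{s,\gamma_t}]$, let $y=(y_t)$ have the product law, and put
$$\varrho_t:=\nabla U_t(y_t),\qquad f_t:=-\partial_sU_t(y_t).$$
The $\varrho_t$ are independent and centred, with covariance $(\Sigma^{-1}+o(1))/L$ and fourth moments $O(L^{-2})$. For a scalar coordinate $a$ of $y$, let $\delta_aF:=\varrho_aF-L^{-1}\partial_aF$. These operators commute, and $\mathbb E[G\,\delta_aF]=L^{-1}\mathbb E[F\,\partial_aG]$.

The continuity equation for our family of laws reads
$$\sum_a\delta_aV_a=\sum_tf_t.\tag{9}$$
Suppose that $V$ solves it weakly and that $\int_0^1\mathbb E|V|^2ds<\infty$. The superposition principle [1, Theorem 8.2.1] then provides a process $(Y^s)$ with these marginals and with $\partial_sY^s=V(s,Y^s)$. So it suffices to solve (9) with
$$\sup_s\mathbb E\Big(\max_u\Big\|\sum_{t=1}^uV_t\Big\|-\frac D2-C\varepsilon\Big)_+\longrightarrow0.\tag{10}$$

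As functions of $\rho=\nabla E(y)$, define $e(\rho):=E(y)$ and $\psi(\rho):=-\partial_sE(y)$. Let $\kappa^0$ be the symmetric trilinear form such that $\psi(\rho)=\kappa^0(\rho^3)+O(|\rho|^4)$, where $\kappa^0(\rho^3)$ means $\kappa^0(\rho,\rho,\rho)$. These objects depend on $\gamma$. By (2),
$$|\psi(\rho)|\le De(\rho)\|\rho\|_*\ \text{ if }e(\rho)\le4,\qquad|\kappa^0(\ell^3)|\le\tfrac D2\langle\ell,\Sigma\ell\rangle\|\ell\|_*.\tag{11}$$

**Lemma 1.** *There are symmetric trilinear forms $\kappa_t=\kappa_t(y_t)$ such that $f_t=\sum\delta_a\delta_b\delta_c(\kappa_t)_{abc}$, the sum running over the coordinates of $y_t$. They and their derivatives have polynomial growth, uniformly in $L$. With constants polynomial in $|\varrho_t|$,*
$$\kappa_t(\varrho_t^3)=\psi(\varrho_t)+O(L^{-1/2}|\varrho_t|^3),\qquad\kappa_t=\kappa^0+O(L^{-1/2}+|\varrho_t|).$$

*Proof.* Drop $t$. We use the standard Langevin solution of Stein's equation (see [15]). Let $P_r$ be the semigroup generated by $L^{-1}\sum_a\partial_a^2-\nabla U\cdot\nabla$. Since $U$ is uniformly convex with bounded higher derivatives, every derivative of the associated stochastic flow decays exponentially in $r$, uniformly in $L$. Hence $\mathsf Sg:=\int_0^\infty\nabla P_rg\,dr$ preserves polynomial bounds on all derivatives, and $\sum_a\delta_a(\mathsf Sg)_a=g-\mathbb Eg$.

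The mass, mean and covariance of the law do not depend on $s$, so $f$ is orthogonal to polynomials of degree at most two. Integrating by parts, we see that $\mathsf Sf$ and the symmetric part of $\mathsf S^2f$ are centred. Apply $\mathsf S$ once more to the latter and symmetrise to obtain $\kappa$.

By Laplace's method, the normalising affine map is the identity up to $O(L^{-1/2})$, together with its $s$-derivative. Also $f=\kappa(\varrho^3)+O(1/L)$ with all derivatives. So $\kappa(\varrho^3)-\psi(\varrho)$ is $O(L^{-1/2})$ in $C^3$ as a function of $\varrho$. Both terms vanish at $0$ with their first two derivatives, and Taylor's formula gives the estimates. ∎

### 5.2 A modulus of continuity summed over the scales

For an array $h=(h_t)$, a site $u$ and a dyadic $r\le n$, let
$$\omega_h(u,r):=r^{-1/2}\max_I\Big|\sum_{t\in I}h_t\Big|,\qquad\mathcal E(u,r):=\omega_\varrho(u,r)^2+\frac1L,$$
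where $I$ ranges over the arcs whose sites are within distance $r$ of $u$. With $I$ now any arc, set
$$\Gamma(h):=1+\max_u\sum_r\omega_h(u,r)^2+\max_I\frac{\sum_{t\in I}|h_t|^2}{1+|I|/L}.$$
A bound of the type used in [14, 8] controls each $\omega_\varrho(u,r)$ separately. We need the sum of their squares.

**Lemma 2.** *For any set $\mathcal R$ of dyadic scales, any sites $(u_r)$ and any $x>0$,*
$$\sum_{r\in\mathcal R}\omega_h(u_r,r)^2\le C|h|^2,\qquad\mathbb P\Big(\sum_{r\in\mathcal R}\mathcal E(u_r,r)>C\,\frac{|\mathcal R|+x}L\Big)\le e^{-x}.$$
*Moreover, $\Gamma(\varrho)$ has bounded moments of all orders and is at most a constant $C_0$ w.h.p. The same holds for $\Gamma(G/\sqrt L)$ when $G$ is a standard Gaussian array.*

*Proof.* If $|I_r|\le3r$, the Gram matrix of the vectors $r^{-1/2}\mathbf 1_{I_r}$ has entries at most $3\min(r/r',r'/r)^{1/2}$. Its row sums are bounded, which proves the first inequality. The square root of its left side is thus a Lipschitz seminorm. Doob's inequality gives $\mathbb E\,\omega_\varrho(u,r)^2\le C/L$, and the second inequality follows by Gaussian concentration. The same argument applies to $\sum_{t\in I}|\varrho_t|^2$. A union bound gives the claims about $\Gamma$. ∎

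**Blocks and bands.** Let $R_*\asymp\ln L$ be a power of two, and choose an origin $o$ on the circle of sites. The blocks of level $0$ are the sites. The blocks of level $j\ge1$ are the consecutive arcs of length $2^{j-1}R_*$ starting from $o$, up to the level $H$ of the whole circle. We write $\theta_J$ for the average of an array on $J$, and $\theta^{(j)}_t$ for its average on the block of level $j$ containing $t$.

Let $q=\lfloor H/M\rfloor$ and choose $o'\in\{0,\dots,q-1\}$. The pair $(o,o')$ is the *offset*; we shall average over it at the end. Put $j_i=H-o'-iq$ for $1\le i\le M-2$, and $j_{M-1}=0$. Let $R_i$ be the length of the blocks of level $j_i$.

*Band* $i$ consists of the levels $j_{i+1}<j\le j_i$. Its *cells* are the blocks of level $j_i$. The blocks of a cell are its sub-blocks whose level is in the band. Finally, set
$$\mathcal E_i(u):=\sum_{R_{i+1}<r\le R_i}\mathcal E(u,r),\qquad z_i:=\varepsilon+L^{-1}\ln(n/R_{i+1})\le1+\varepsilon+o(1).$$
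In each cell, $\Sigma,e,\psi,\kappa^0$ are taken at the parameter of its first site. Within distance $C_kR_i$ of the cell, the parameter varies by an amount exponentially small in $L$.

A block of level $j$ is *near* $u$ if it lies in the block of level $j+k+1$ containing $u$, or in one of its two neighbours.

**Lemma 3.** *For each offset, the following hold w.h.p., uniformly in the offset.*

1. *$\Gamma(\varrho)\le C_0$, and $\sum_{r\ge R_1}\mathcal E(u,r)\le C/M$ for all $u$.*
2. *For all $u$, $\sum_i\max_{u'\in\mathcal C_i(u)}\mathcal E_i(u')\le C$, where $\mathcal C_i(u)$ is the cell of band $i$ containing $u$.*
3. *For all $u$ and $i$, every family $\mathcal F$ of disjoint blocks near $u$ with levels in $[j_{i+1},j_i]$ satisfies $\sum_{J\in\mathcal F}|J|e(\varrho_J)\le z_i$. For $u=0$, this sum is at most $C_{k,\varepsilon}/M$.*

*Proof.* If $r\ge R$, rounding $u$ to a multiple $u'$ of $R$ gives $\mathcal E(u,r)\le2\mathcal E(u',2r\wedge n)$. For the first item, this leaves $n/R_1\le e^{CL/M}$ choices. For the second, rounding in band $i$ at scale $R_{i+1}$ leaves at most $C'n\prod_iR_i/R_{i+1}\le C'n^2$ choices. Both items follow from Lemma 2.

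For the third, we claim that
$$\mathbb P(|J|e(\varrho_J)\ge x)\le C_\varepsilon e^{-(1-\varepsilon/4)Lx},\qquad0\le x\le3.\tag{12}$$
For a site, $e(\varrho_t)$ is equivalent to $U_t-\min U_t$, uniformly on bounded sets, and both increase along rays in $\varrho_t$. Then (12) follows from the form of the density.

For a larger block, let $F(h)=\ln\mathbb Ee^{L\langle h,\varrho_t\rangle}$. Integration by parts gives $\langle h,\nabla F(h)\rangle=L\,\mathbb E^h\langle h,\nabla^2U_t\,h\rangle$, where $\mathbb E^h$ refers to the tilted law. For small $h$, this law is uniformly log-concave and $\mathbb E^h|y_t|=O(|h|+L^{-1/2})$. Therefore
$$F(h)=\tfrac L2\langle h,\Sigma^{-1}h\rangle\big(1+O(|h|+L^{-1/2})\big).$$
Now $|J|\ge R_*\to\infty$, and $e(\rho)\sim\frac12\langle\rho,\Sigma\rho\rangle$ near $0$. Chernoff's bound along a finite net of directions gives (12).

It follows that $\mathbb E\exp((1-\varepsilon/2)L\min\{|J|e(\varrho_J),3\})\le C_\varepsilon$. Given $u$, there are at most $C_kL/M$ candidate blocks, and they depend only on the block of level $j_{i+1}$ containing $u$. By independence, the third item fails in band $i$ with probability at most
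$$\exp\big(L[z_i-\varepsilon+C_{k,\varepsilon}/M-(1-\varepsilon/2)z_i]\big),$$
which tends to $0$ for large $M$. For $u=0$, the factor $e^{L(z_i-\varepsilon)}$ is absent, which gives the stronger bound. ∎

Call $\varrho$ *good* if it has these three properties. Call a site $u$ *regular* if, for all $1\le i\le M-2$, it is at distance at least $R_i/\sqrt L$ from the ends of $\mathcal C_i(u)$ and
$$\sum_{R_i/L\le r\le R_iL}\mathcal E(u,r)\le L^{-1/2}.$$
A given $r$ appears in such a sum for $O(\ln L)$ pairs $(i,o')$. By Markov's inequality, if $\Gamma(\varrho)\le C_0$, then
$$\text{every site is regular for all but a fraction }C'L^{-1/2}\ln L\text{ of the offsets.}\tag{13}$$

### 5.3 Solutions of the divergence equation

We identify a field $V$ with the linear form $V(\theta)=\sum_t\langle V_t,\theta_t\rangle$. Suppose that $V$ is supported on an arc and vanishes on constant arrays. Its *profile* $V[u]$ is the sum of the $V_t$ from the left end of the arc up to $u$, and is zero outside the arc. Profiles are extended additively, so that $\sum_{t=1}^uV_t=V[u]-V[0]$.

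A *kernel* $K(\theta;\rho)=\sum_{a,b}K_{ab}(\theta)\rho_a\rho_b$ is linear in $\theta$ and quadratic in $\rho$, with coefficients that may depend on $y$. It defines the field $\delta^2K:=\sum_{a,b}\delta_a\delta_bK_{ab}$. Since the $\delta_a$ commute, the left side of (9) for this field depends only on the cubic form $K(\theta;\theta)$.

We shall repeatedly use the identity
$$\kappa(x^3)-\kappa(x'^3)=\mathsf D\kappa(x-x';x,x'),\qquad\mathsf D\kappa(h;x,x'):=\kappa(h,x,x)+\kappa(h,x,x')+\kappa(h,x',x').\tag{14}$$
For a block $J$ of level $j\ge1$, omitting the index $t$ on the averages, let
$$K_J(\theta;\rho):=\sum_{t\in J}\mathsf D\kappa_t\big(\theta^{(j-1)}-\theta^{(j)};\rho^{(j-1)},\rho^{(j)}\big).$$
Let also $K_{\rm top}(\theta;\rho):=\sum_t\kappa_t(\theta^{(H)},\rho^{(H)},\rho^{(H)})$. The cubic forms telescope to $\sum_t\kappa_t(\theta_t^3)$. By Lemma 1,
$$V^0:=\delta^2\Big(K_{\rm top}+\sum_JK_J\Big)$$
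solves (9). When $\varrho$ is good, $K_{\rm top}$ and the levels above $j_1$ contribute at most $C/M$ to the partial sums. We leave them out of all profiles below.

We now give each cell $\mathcal C$ finitely many *options* $\alpha$. An option comes with a *target* field $W^\alpha_{\mathcal C}$ and with a field $\mathcal N^\alpha_{\mathcal C}(\chi)$, linear in a smooth function $\chi(y)$. The latter can be added to any solution of (9). Adding $\mathcal N^\alpha_{\mathcal C}(1)$ to $V^0$ will approximately replace the contribution of the blocks of $\mathcal C$ by the target.

For a block $J$ of level $j$, let $J^-$ and $J^+$ be the left and right neighbours of its ancestor of level $j+k$.

**Directions.** These options are the vectors $\ell$ of a $\tau$-net of $\{\|\ell\|_*=1\}$. They are not available in the last band. Put $\sigma^2=\langle\ell,\Sigma\ell\rangle$ and $\pi(x)=\langle\Sigma\ell,x\rangle/\sigma^2$. Applying (14) with $x'=\pi(x)\ell$ gives
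$$\kappa^0(x^3)=\kappa^0(\ell^3)\pi(x)^3+\langle Q(x,x),x\rangle,$$
where $Q$ is a bounded symmetric bilinear map with values orthogonal to $\ell$. Write $Q(x)=Q(x,x)$. For a block $J$ of the cell, let
$$K'_J(\theta;\rho):=\sum_{t\in J}\big\langle Q(\rho^{(j-1)})-Q(\rho^{(j)}),\theta_t-\theta_{J^+}\big\rangle+\sum_{t\in J}\big\langle Q(\theta^{(j-1)}-\theta^{(j)},\rho^{(j-1)}-\rho^{(j)}),\rho_{J^+}\big\rangle.\tag{15}$$
At $\rho=\theta$, the terms involving $J^+$ cancel. The cubic form is therefore the difference between the sums $\sum_{t\in J}\langle Q(\theta^{(\cdot)}),\theta^{(\cdot)}\rangle$ at levels $j-1$ and $j$.

For the scalar part, view arrays as step functions, the site $t$ being the interval $(t-1,t]$. Let $\bar\theta(t,r)$ be the average of $\pi(\theta)$ on $[t-5r/6,t+r/6]$ if $\kappa^0(\ell^3)\ge0$, and on $[t-r/6,t+5r/6]$ otherwise. In band $i$, define
$$K''(\theta;\rho):=-3\kappa^0(\ell^3)\int_{\mathcal C}\int_{R_{i+1}}^{R_i}\partial_r\bar\theta(t,r)\,\bar\rho(t,r)^2\,dr\,dt.$$
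Add the two *end kernels* obtained by applying (14) to the cubic forms
$$\kappa^0(\ell^3)\int_{\mathcal C}\big(\pi(\theta^{(j_{i+1})})^3-\bar\theta(t,R_{i+1})^3\big)dt,\qquad\kappa^0(\ell^3)\int_{\mathcal C}\big(\bar\theta(t,R_i)^3-\pi(\theta^{(j_i)})^3\big)dt.$$
Let $K^\ell_{\mathcal C}$ be the sum of the $K'_J$, of $K''$ and of the end kernels. Let $K^0_{\mathcal C}$ be the sum of the $K_J$ over the blocks of the cell, with $\kappa^0$ in place of $\kappa_t$. These two deterministic kernels have the same cubic form. Set
$$\mathcal N^\ell_{\mathcal C}(\chi):=\delta^2\big(\chi(K^\ell_{\mathcal C}-K^0_{\mathcal C})\big),\qquad W^\ell_{\mathcal C}:=K^\ell_{\mathcal C}(\cdot;\varrho)-\mathbb EK^\ell_{\mathcal C}(\cdot;\rho),$$
where, in the expectation, the $\rho_t$ are independent and centred with covariance $\Sigma^{-1}/L$.

**Pulls.** These options are the vectors $p$ of a $\tau$-net of $\{\|p\|\le D/2+2\}$. Let
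$$v(x):=\psi(x)\,\nabla\|x\|_*/\|x\|_*,\qquad v^\pm:=\tfrac12v\pm e\,p.$$
Then $\langle v(x),x\rangle=\psi(x)$, and $\|v\|\le De$ on $\{e\le4\}$ by (11). The functions $v^\pm$ are $O(|x|^2)$ near $0$ and have locally bounded second derivatives. The target $W^p_{\mathcal C}$ is the sum, over the blocks of the cell, of
$$W_J(\theta):=\sum_\pm\sum_{t\in J}\big\langle v^\pm(\varrho^{(j-1)})-v^\pm(\varrho^{(j)}),\theta_t-\theta_{J^\pm}\big\rangle.$$
To realise it, put $T_J:=W_J-K_J(\cdot;\varrho)$ and
$$S_J(\theta):=\sum_{t\in J}\langle\varrho^{(j-1)}-\varrho^{(j)},\theta_t\rangle,\qquad d_J^2:=S_J(\varrho),\qquad\bar d_J^2:=\sum_{t\in J}|\varrho^{(j-1)}|^2\ge d_J^2,$$
$$A_J(\theta,\rho):=\frac{T_J(\theta)S_J(\rho)-T_J(\rho)S_J(\theta)}{d_J^2+\eta^2\bar d_J^2}.$$
This form, taken to be zero when $\bar d_J=0$, is locally Lipschitz in $y$. With $(\mathbf e_a)$ the coordinate basis, let
$$\mathcal N^p_{\mathcal C}(\chi):=\sum_J\sum_a\delta_a\big(\chi A_J(\cdot,\mathbf e_a)\big).$$
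Because $A_J$ is antisymmetric, this field contributes zero to (9) in the weak sense.

**Elementary bounds.** The *terms of size $r$* are those attached to blocks of length $r$, the part of $K''$ with radius in $[r/2,r]$, and the end kernels at radius $r$. They split into pieces supported on arcs of length at most $2^{k+2}r$, with at most $C_k$ pieces covering a given site. Assume $\Gamma(\varrho)\le C_0$. For $r>R_*$, the formulas above show the following.

- The terms of size $r$ in the targets have profile at most $C_k\mathcal E(u,2^{k+3}r)$ at $u$. This profile is $(C_k/r)$-Lipschitz in $u$.
- The profiles of $\delta^2K_J-K_J(\cdot;\varrho)$ and of $\sum_a\delta_aA_J(\cdot,\mathbf e_a)-A_J(\cdot,\varrho)$ are at most $C/L$ and $C_\eta/L$ respectively.

For the last bound, note that $A_J$ depends only on the sites of $J$. The profile of $A_J(\cdot,\mathbf e_a)$ is $|J|^{-1/2}$ times a $C_\eta$-Lipschitz function of the averages of $|J|^{1/2}\varrho_t$ and of $\kappa_t$ on the two halves of $J$. Each of the $m|J|$ derivatives is thus at most $C_\eta/|J|$. At level $1$, both differences are $O(R_*^C/L)=o(1)$.

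In particular, at a regular site, the end kernels and the terms coming from cells that do not contain the site have total profile $o(1)$.

### 5.4 Effect of the options

**Lemma 4.** *Let $\varrho$ be good and let $u$ be a regular site in a cell $\mathcal C$ of band $i$.*

1. *For a direction $\ell$, we have $|W^\ell_{\mathcal C}[u]|\le C_k\mathcal E_i(u)+o(1)$ and*
$$\langle\ell,W^\ell_{\mathcal C}[u]\rangle\le\tfrac D2(z_i-z_{i-1})+C2^{-k/2}\mathcal E_i(u)+o(1).$$
2. *For a pull $p$, we have $W^p_{\mathcal C}[u]=\mathsf e\,p+\xi+o(1)$, where $0\le\mathsf e\le z_i$ and $\|\xi\|\le D\mathsf e/2$. If $u=0$, then $\mathsf e\le C_{k,\varepsilon}/M$.*

*Proof.* 1. The first bound was noted above. The first sum in (15) has a profile orthogonal to $\ell$, and so does its mean. The second sum has mean zero, because $J$ and $J^+$ are disjoint. Its profile vanishes unless $u\in J$, and is then at most $C2^{-k/2}\omega_\varrho(u,|J|)\,\omega_\varrho(u,2^{k+1}|J|)$. Summing over the levels gives $C2^{-k/2}\mathcal E_i(u)+o(1)$.

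It remains to treat $K''$. By reflection, we may assume $\kappa^0(\ell^3)\ge0$. Since $u$ is regular, the restriction $t\in\mathcal C$ can be removed at cost $o(1)$. Write the averaging interval as $[u-a,u+b]$, and set $g_-(a)=\int_{u-a}^u\pi(\varrho)$ and $g_+(b)=\int_u^{u+b}\pi(\varrho)$. The $\ell$-component of the profile of $\partial_r\bar\theta(t,r)$ equals $-(u-t)/r^2$ when $u$ is in this interval, and vanishes otherwise. So the $\ell$-component of the profile of $K''(\cdot;\varrho)$ is
$$\frac{\kappa^0(\ell^3)}2\iint_{\substack{a,b>0\\R_{i+1}\le a+b\le R_i}}\frac{a-5b}{(a+b)^4}\big(g_-(a)+g_+(b)\big)^2\,da\,db.\tag{16}$$

We claim that (16) is at most $o(1)$. Set $g_\pm$ to zero outside $[R_{i+1},R_i]$, and integrate over the whole quadrant. The kernel is $O((a+b)^{-3})$, and $g_\pm(a)^2\le r\mathcal E(u,r)$ for $a\le r$. The integral therefore changes by at most
$$C\sum_{R\in\{R_i,R_{i+1}\}}\sum_r\min(r/R,R/r)\,\mathcal E(u,r)=o(1).$$
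Let $N_\pm^2=\int_0^\infty g_\pm(a)^2a^{-2}da$. The two square terms integrate to $-\frac12N_-^2$ and $-\frac32N_+^2$.

For the cross term we use Hilbert's inequality [12, Theorem 319]: a kernel $\mathsf k$, homogeneous of degree $-1$, has norm at most $\int_0^\infty|\mathsf k(x,1)|x^{-1/2}dx$ on $L^2(\mathbb R_+)$. For $\mathsf k(a,b)=ab(a-5b)/(a+b)^4$, this integral equals
$$\int_0^1|6x-5|\sqrt{x(1-x)}\,dx\le\frac\pi4+2\int_{5/6}^1(6x-5)\sqrt{1-x}\,dx=\frac\pi4+\frac{16}5\,6^{-5/2}<\frac{\sqrt3}2.$$
The cross term is thus at most $\sqrt3N_-N_+\le\frac12N_-^2+\frac32N_+^2$, which proves the claim.

The centring term is obtained by replacing the square in (16) by $(a+b+O(1))/(L\sigma^2)$. It equals $-\kappa^0(\ell^3)\sigma^{-2}(z_i-z_{i-1})+o(1)$. The result follows from (11).

2. At cost $o(1)$, extend the sum defining $W^p_{\mathcal C}$ to all blocks of the band, keeping the same functions $v^\pm$. Let $B$ be the block of level $j+k$ containing $u$, and let $x$ be the proportion of its sites up to $u$. Let $F_j(t)$ equal $1$ on $B$, $1-x$ on its left neighbour, $x$ on its right neighbour, and $0$ elsewhere. Considering whether $B$ is a left or a right child shows that $F_j\le F_{j+1}$.

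The blocks of level $j$ have total profile $\sum_tF_j(t)(G_{j-1}(t)-G_j(t))$ at $u$, where
$$G_j(t)=e(\varrho^{(j)}_t)\,p\pm\tfrac12v(\varrho^{(j)}_t),$$
with the sign $+$ for $t\le u$ and $-$ for $t>u$. Sum by parts in $j$, with the convention $F_{j_{i+1}}=0$. The boundary term at $j_i$ is $o(1)$ because $u$ is regular. What remains is $\mathsf e\,p+\xi$, where
$$\mathsf e=\sum_{j_{i+1}\le j<j_i}\sum_t(F_{j+1}-F_j)(t)\,e(\varrho^{(j)}_t),$$
and $\xi$ is the same sum with $\pm\frac12v$ in place of $e$.

For $x'\in(0,1)$, the sets $\{F_j\le x'<F_{j+1}\}$ are disjoint, and each is a union of blocks of level $j$ near $u$. Hence $\mathsf e$ is an average over $x'$ of the sums bounded in the third item of Lemma 3. That item also ensures $e\le4$ in every term, so $\|\xi\|\le D\mathsf e/2$. ∎

An *assignment* $\alpha$ gives one option to each cell. Let $\nu(u)\ge1$ be the number of cells containing $u$ that receive a pull, and put
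$$V^\alpha:=V^0+\sum_{\mathcal C}\mathcal N_{\mathcal C}^{\alpha(\mathcal C)}(1),\qquad W^\alpha:=\sum_{\mathcal C}W_{\mathcal C}^{\alpha(\mathcal C)}.$$

**Lemma 5.** *If $\varrho$ is good and $u$ is regular, then for every assignment,*
$$|V^\alpha[u]-W^\alpha[u]|\le C2^{-k/2}+C_k\eta+C_{k,\eta}\,\nu(u)/M+o(1).$$
*In all cases, the partial sums of $V^\alpha$ are at most $C'\Gamma(\varrho)^C$.*

*Proof.* By Lemma 1 and the definition of $\Gamma$, the averages of $|\kappa_t-\kappa^0|$ and of $|\nabla^2U_t-\Sigma^{-1}|$ are $o(1)$ on arcs of length at least $R_*$ around the cell.

Consider first a cell with a direction. Replacing $\kappa_t$ by $\kappa^0$, and $\nabla^2U_t$ by $\Sigma^{-1}$, changes the terms of size $r$ by $o(1)\mathcal E(u,2^{k+3}r)$. The terms of $\delta^2K_J$ in which $\kappa_t$ is differentiated are $O(L^{-1}|J|^{-1/2})$. The cell therefore contributes its target, up to $o(1)$.

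Consider now a cell with a pull. By the elementary bounds, it contributes $\sum_J(K_J(\cdot;\varrho)+A_J(\cdot,\varrho))$, up to $C_{k,\eta}/M+o(1)$. Moreover,
$$K_J(\cdot;\varrho)+A_J(\cdot,\varrho)=W_J-\frac{\eta^2\bar d_J^2}{d_J^2+\eta^2\bar d_J^2}\,T_J-\frac{T_J(\varrho)}{d_J^2+\eta^2\bar d_J^2}\,S_J.\tag{17}$$
The Cauchy–Schwarz inequality gives $|T_J[u]|\le Cd_J\bar d_J$. The second term of (17) thus has profile at most $C\eta\bar d_J^2$. Its sum over all blocks that affect $u$, in all bands, is at most $C_k\eta$.

For the third term, use $\langle v(x),x\rangle=\psi(x)$ to write
$$T_J(\varrho)=\sum_{t\in J}\Big[\psi(x)-\kappa_t(x^3)\Big]_{x=\varrho^{(j)}}^{x=\varrho^{(j-1)}}-\sum_\pm\Big\langle\sum_{t\in J}\big(v^\pm(\varrho^{(j-1)})-v^\pm(\varrho^{(j)})\big),\varrho_{J^\pm}\Big\rangle.$$
The first sum is $o(1)\bar d_J^3|J|^{-1/2}$ by Lemma 1; at level $1$ this uses $R_*=o(L)$. In the second, the linear Taylor terms cancel, so it is at most $Cd_J^2\max_\pm|\varrho_{J^\pm}|$. Since $|S_J[u]|\le|J|^{1/2}d_J\mathbf 1_{u\in J}$, the third term of (17) has profile at most
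$$\big(C2^{-k/2}\bar d_J\,\omega_\varrho(u,2^{k+1}|J|)+o(1)\bar d_J^2\big)\mathbf 1_{u\in J}.$$
Its sum over $J$ is at most $C2^{-k/2}+o(1)$. Cells that do not contain $u$ contribute $o(1)$, by these bounds and the regularity of $u$.

For arbitrary $\varrho$, we have $\max_t|\varrho_t|^2\le2\Gamma(\varrho)$, and all the functions involved have polynomial growth. The same term-by-term estimates give the last assertion. ∎

### 5.5 Choosing the options

**Lemma 6.** *For each offset and each good $\varrho$, there is an assignment $\alpha(\varrho)$ such that $\nu(u)\le1+C/\eta$ for all $u$, and $\|W^{\alpha(\varrho)}[u]\|\le D/2+C\varepsilon$ for all regular $u$.*

*Proof.* Mollify the norm to obtain a convex function $\Phi$ with
$$\|x\|\le\Phi(x)\le\|x\|+\varepsilon,\qquad\|\nabla\Phi\|_*\le1,\qquad|\nabla^2\Phi|\le C_\varepsilon.$$
Treat the bands in order. Let $x_i(u)$ be the total profile of the targets chosen in bands $1,\dots,i$, with $x_0=0$.

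On the regular sites of a cell of band $i$, the function $x_{i-1}$ is constant up to $o(1)$. Indeed, the terms of size $r\le2^{-k-3}LR_i$ are negligible at such sites, and each larger size contributes a variation of at most $C_kR_i/r$. Let $x$ be the value of $x_{i-1}$ at the first regular site of the cell, or $0$ if there is none. We distinguish two cases.

*The cell is in the last band, or $\max_{u\in\mathcal C}\mathcal E_i(u)>\eta$.* Give it a pull closest to $-x/z_i$. By Lemma 4, with $\mu=\mathsf e/z_i\in[0,1]$, we have $x_i=(1-\mu)x_{i-1}+\xi$ up to $C\tau+o(1)$, where $\|\xi\|\le\mu Dz_i/2$. By convexity,
$$\Phi(x_i)\le\max\{\Phi(x_{i-1}),\tfrac D2z_i+\varepsilon\}+C\tau+o(1).$$

*Otherwise.* Give it a direction closest to $\nabla\Phi(x)/\|\nabla\Phi(x)\|_*$, or any direction if the gradient vanishes. Taylor's formula, Lemma 4 and $\mathcal E_i(u)\le\eta$ give
$$\Phi(x_i)\le\Phi(x_{i-1})+\tfrac D2(z_i-z_{i-1})+\big(C2^{-k/2}+C_{k,\varepsilon}\eta+C_k\tau\big)\mathcal E_i(u)+o(1).$$

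Since $\sum_i\mathcal E_i(u)\le C$, the parameters can be chosen in the announced order so that all error terms add up to less than $\varepsilon$. By induction, $\Phi(x_i)\le\frac D2z_i+2\varepsilon$ at regular sites. As $z_i\ge\varepsilon$, the induction also shows that $-x/z_i$ lies in the ball of pulls. The bound on $\nu$ follows from the second item of Lemma 3. ∎

We also need the profile at $0$. For a direction, the matrix of the quadratic form $K^\ell_{\mathcal C}[u]$ has entries at most $C_k/(1+|t-u|+|t'-u|)$ at the sites $t,t'$. The same holds for $K^0_{\mathcal C}[u]$. Their Hilbert–Schmidt norms thus satisfy
$$|K^\ell_{\mathcal C}[u]|_{HS}+|K^0_{\mathcal C}[u]|_{HS}\le C_k\sqrt L.\tag{18}$$
Hence $W^\ell_{\mathcal C}[0]$ has mean $o(1)$ and variance at most $C_k/L$. Boundedly many pairs $(\mathcal C,\ell)$ affect $0$, so w.h.p. all of these profiles are $o(1)$. We add this property to the definition of a good array. Pulls are covered by Lemma 4. If $\varrho$ is good and $0$ is regular, then for large $M$,
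$$|W^{\alpha(\varrho)}[0]|\le C_{k,\varepsilon}\,\nu(0)/M+o(1)\le\varepsilon.\tag{19}$$

### 5.6 End of the proof

The assignment $\alpha(\varrho)$ is discontinuous, so we randomise it. Extend it arbitrarily to arrays that are not good. Let $\varrho'=\varrho+\tau G/\sqrt L$, with $G$ an independent standard Gaussian array. Let $\varrho''$ be a conditionally independent copy of $\varrho$ given $\varrho'$. Then $\varrho''$ has the law of $\varrho$, and $\varrho'=\varrho''+\tau G''/\sqrt L$ with $G''$ standard Gaussian. For a cell $\mathcal C$ and an option $\alpha$, put
$$\chi_{\mathcal C,\alpha}:=\mathbb P\big(\alpha(\varrho'')\text{ gives the option }\alpha\text{ to }\mathcal C\ \big|\ \varrho\big).$$
Our solution $V$ of (9) is the average, over all offsets, of
$$V^0+\sum_{\mathcal C,\alpha}\mathcal N^\alpha_{\mathcal C}(\chi_{\mathcal C,\alpha}).\tag{20}$$

Each $\chi$ is the convolution of a $[0,1]$-valued function with the law of $\tau G/\sqrt L$, evaluated at $\varrho$. Bessel's inequality for Hermite polynomials of degrees one and two bounds its derivatives in $\varrho$. The chain rule, which acts site by site, then gives the dimension-free bounds
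$$|\nabla_y\chi|\le C\sqrt L/\tau,\qquad|\nabla_y^2\chi|_{HS}\le CL/\tau^2.$$

We compare $\mathcal N(\chi)$ with $\chi\mathcal N(1)$. For a direction, let $K$ be the symmetric matrix of the profile of $K^\ell_{\mathcal C}-K^0_{\mathcal C}$ at $u$. The difference has profile
$$-2L^{-1}K(\nabla\chi,\varrho)+L^{-2}\langle K,\nabla^2\chi\rangle_{HS}.$$
For a pull, the difference is $-L^{-1}\sum_JA_J(\cdot,\nabla\chi)$.

In both cases, the terms of size $r>R_*$ that involve $\nabla\chi$ are bounded by $C'\Gamma(\varrho)^CL^{-1}\omega_{\nabla\chi}\,\omega_\varrho$, with both moduli taken at $(u,2^{k+3}r)$. At level $1$, they are bounded by $C'\Gamma(\varrho)^CR_*^C|\nabla\chi|/L$. Boundedly many cells and options affect $u$. By Lemma 2 and (18), the total difference is at most $C'\Gamma(\varrho)^CR_*^CL^{-1/2}$. So the partial sums of (20) equal
$$\mathbb E\Big[\sum_{t=1}^uV^{\alpha(\varrho'')}_t(\varrho)\ \Big|\ \varrho\Big]+o(1)\,\Gamma(\varrho)^C.\tag{21}$$

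For each offset, w.h.p., both $\varrho$ and $\varrho''$ are good and $\Gamma(G/\sqrt L),\Gamma(G''/\sqrt L)\le C_0$. Work on this event. The targets are built from quadratic forms and from the functions $v^\pm$, which satisfy $|v^\pm(x)-v^\pm(x')|\le C(|x|+|x'|)|x-x'|$ on bounded sets. Since $\varrho-\varrho''=\tau(G''-G)/\sqrt L$, the Cauchy–Schwarz inequality gives, for every assignment and every site,
$$|W^\alpha(\varrho)[u]-W^\alpha(\varrho'')[u]|\le C_k\tau.$$
Suppose that $u$ and $0$ are regular for both arrays. Apply Lemma 5 to $\varrho$, and Lemma 6 and (19) to $\varrho''$. With our order of parameters, we obtain
$$\Big\|\sum_{t=1}^uV_t^{\alpha(\varrho'')}(\varrho)\Big\|\le\frac D2+C\varepsilon.$$
In every other case, this sum is at most $C'\Gamma(\varrho)^C$.

It remains to average (21) over the offsets. By (13), the proportion of offsets for which $u$ or $0$ is not regular is $o(1)$, uniformly in $u$. The proportion of offsets for which the event above fails does not depend on $u$, and its expectation is $o(1)$. Since $\Gamma(\varrho)$ has bounded moments, Jensen's and the Cauchy–Schwarz inequalities give (10), and $V$ is square integrable. This proves Theorem 2. ∎

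## References

1. L. Ambrosio, N. Gigli and G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed. Birkhäuser, 2008.
2. L. Ambrosio, F. Stra and D. Trevisan. A PDE approach to a 2-dimensional matching problem. *Probab. Theory Related Fields* 173, 2019.
3. D. Bakry and M. Ledoux. Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. *Invent. Math.* 123, 1996.
4. P. Bártfai. Die Bestimmung der zu einem wiederkehrenden Prozess gehörenden Verteilungsfunktion aus den mit Fehlern behafteten Daten einer einzigen Realisation. *Studia Sci. Math. Hungar.* 1, 1966.
5. E. Bibbona and R. Sirovich. Strong approximation of density dependent Markov chains on bounded domains. arXiv:1704.07481.
6. J. Bretagnolle and P. Massart. Hungarian constructions from the nonasymptotic viewpoint. *Ann. Probab.* 17, 1989.
7. S. Chatterjee. A new approach to strong embeddings. *Probab. Theory Related Fields* 152, 2012.
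8. J. Chevallier. Uniform in time modulus of continuity of Brownian motion. arXiv preprint, December 2023.
9. B. Efron. Increasing properties of Pólya frequency functions. *Ann. Math. Statist.* 36, 1965.
10. U. Einmahl. Extensions of results of Komlós, Major, and Tusnády to the multivariate case. *J. Multivariate Anal.* 28, 1989.
11. P. Erdős and A. Rényi. On a new law of large numbers. *J. Analyse Math.* 23, 1970.
12. G. H. Hardy, J. E. Littlewood and G. Pólya. *Inequalities*, 2nd ed. Cambridge University Press, 1952.
13. J. Komlós, P. Major and G. Tusnády. An approximation of partial sums of independent RV's, and the sample DF, I and II. *Z. Wahrsch. Verw. Gebiete* 32, 1975, and 34, 1976.
14. T. G. Kurtz. Strong approximation theorems for density dependent Markov chains. *Stochastic Process. Appl.* 6, 1978.
15. L. Mackey and J. Gorham. Multivariate Stein factors for a class of strongly log-concave distributions. *Electron. Commun. Probab.* 21, 2016.
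16. J. Moser. On the volume elements on a manifold. *Trans. Amer. Math. Soc.* 120, 1965.
17. A. Prodhomme. Strong Gaussian approximation of metastable density-dependent Markov chains on large time scales. arXiv:2010.06861.
18. V. Strassen. The existence of probability measures with given marginals. *Ann. Math. Statist.* 36, 1965.
19. I. Waudby-Smith, M. Larsson and A. Ramdas. Nonasymptotic and distribution-uniform Komlós–Major–Tusnády approximation. arXiv:2502.06188.
20. H. Ye and M. Austern. Computable bounds for strong approximations with applications. arXiv:2508.03833.
21. A. Yu. Zaitsev. Multidimensional version of the results of Komlós, Major and Tusnády for vectors with finite exponential moments. *ESAIM Probab. Stat.* 2, 1998.
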